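# An Accelerated Inertial Derivative-Free Projection Method for Monotone Equations With Curved Convex Constraints

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Abubakar, Kumam and Ibrahim proved that an inertial derivative-free projection method converges for Lipschitz monotone equations with convex constraints, provided that the inertial terms are summable. We give a modified method that converges for every continuous monotone equation with a feasible solution, with no summability assumption. For Lipschitz operators we bound its cost by an integral that measures the curvature of the constraint set. A feasible point with residual at most $\varepsilon$ is found in $O(\varepsilon^{-1}\log(1/\varepsilon))$ evaluations on strongly convex sets, in $O(\varepsilon^{-2+2/p})$ on uniformly convex sets of order $p>2$, and in $O(\varepsilon^{-1})$ if some solution is interior. No error bound and no knowledge of the curvature is needed. The original method, with inertia bounded away from one, needs $\Omega(\varepsilon^{-2})$ iterations even on a disc. In sufficiently high dimension, our three bounds are optimal among all randomized methods that access the operator through its values. In particular, the logarithm cannot be removed for a Euclidean ball.

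**INDEX TERMS** Monotone operator, inertial algorithm, projection method, uniformly convex set, evaluation complexity.

## I. INTRODUCTION

Let $T:\mathbf R^n\to\mathbf R^n$ be monotone and let $E\subset\mathbf R^n$ be nonempty, closed and convex. We look for a point satisfying

$$T(y)=0,\qquad y\in E. \tag{1}$$

Applications are listed in [1]. Large instances are often solved by derivative-free projection methods, which descend from the hyperplane method of Solodov and Svaiter [2]. Abubakar, Kumam and Ibrahim [1] added inertia to a method of Sun and Liu [3] and obtained the iteration

$$v_k=y_k+\theta_k(y_k-y_{k-1}),\qquad x_k=v_k+\alpha_kd_k,\qquad
y_{k+1}=P_E\Big[v_k-\frac{\langle T(x_k),v_k-x_k\rangle}{\|T(x_k)\|^2}T(x_k)\Big]. \tag{2}$$

Here $d_k$ is a conjugate gradient direction with $\|d_k\|\le1.01\|T(v_k)\|$, and $\alpha_k\in(0,\zeta]$ comes from a line search. Their main result [1, Theorem 3.5] states that $y_k$ converges to a solution if one exists, $T$ is Lipschitz, and $\sum_k\theta_k\|y_k-y_{k-1}\|<\infty$. It gives no rate, and the authors point out that the evidence for a speed-up from inertia is only numerical.

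Later work on projection methods removed Lipschitz continuity, weakened monotonicity and supplied complexity bounds; see [4]–[7]. Call $z\in E$ an *$\varepsilon$-solution* if $\|T(z)\|\le\varepsilon$. For Lipschitz $T$, the best published bound that we know for finding one by such methods is $O(\varepsilon^{-2})$, unless an error bound or a stronger form of monotonicity is assumed.

For $E=\mathbf R^n$, methods based on Halpern's iteration [8], [9] reach the optimal order $\varepsilon^{-1}$ [10], [11]. Their constrained versions, such as [12], solve the variational inequality for $T$ and $E$, which is a weaker requirement than (1). For example, let $T(s,t)=(-t,s)$ and $E=\{t\ge0\}$. Every point $(s,0)$ with $s\ge0$ solves the variational inequality, but only the origin solves (1).

We show that (1) can be solved at an accelerated rate that depends on the shape of $E$. Our method converges whenever $T$ is continuous and monotone and (1) is solvable (Theorem 3.3). For Lipschitz $T$, a single estimate (Theorem 3.4) gives the following bounds.

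| Geometry | Evaluations of $T$ and projections onto $E$ |
|---|---|
| Some solution is interior to $E$ | $O(\varepsilon^{-1})$ |
| $E$ strongly convex, for example a ball | $O(\varepsilon^{-1}\log(1/\varepsilon))$ |
| $E$ uniformly convex of order $p>2$ | $O(\varepsilon^{-2+2/p})$ |
| $E$ arbitrary | $O(\varepsilon^{-2})$ |

In each row, the number of evaluations is optimal for an explicit family of sets in sufficiently high dimension (Corollary 4.3). Our method differs from (2). Some change is needed, because (2) with $\sup_k\theta_k<1$ is not accelerated even on a disc (Proposition 4.1).

Several ingredients are known:

- Our inner iteration is the fast extragradient method of Lee and Kim [11], applied to a quadratic penalty. We write it with inertia, following the correspondence described by Tran-Dinh [13].
- Restarting an anchored method when its residual has dropped is used in [14]. Sun, Zhang and Zhao [15] use restarts to treat operators that are not Lipschitz.
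- Curvature of the feasible set is known to speed up the Frank–Wolfe method [16], [17]. Our Definition 2.1 is a form of the scaling inequality in [17].
- The lower bound uses the chain and random rotation techniques of [18]–[20].

The new points are the complexity estimate for (1) in terms of the geometry of $E$, and the monotone operators that show it to be sharp.

Section II contains the preliminaries and the algorithm. Section III proves convergence and the complexity bound, Section IV gives the worst-case examples, and Section V concludes.

**Notation.** The norm and inner product are Euclidean. We write $P_E$ for the projection onto $E$, $B(y,r)$ for a closed ball, and $t_+=\max\{t,0\}$. The solution set of (1) is $S$.

## II. PROPOSED ALGORITHM

We use two standard facts: $\langle y-P_Ey,\,P_Ey-x\rangle\ge0$ for all $x\in E$, and $I-P_E$ is monotone and nonexpansive. The following definition quantifies the first one.

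*Definition 2.1:* A nondecreasing function $\psi:[0,\infty)\to[0,\infty)$ is a *profile* of $E$ at $y^*\in E$ if

$$\langle y-P_Ey,\;P_Ey-y^*\rangle\ge\|y-P_Ey\|\,\psi(\|P_Ey-y^*\|)\qquad\text{for all }y\in\mathbf R^n .$$

*Definition 2.2:* Let $p\ge2$ and $\chi>0$. The set $E$ is *uniformly convex of order $p$* with constant $\chi$ if $B\big(\frac{x+x'}2,\chi\|x-x'\|^p\big)\subset E$ for all $x,x'\in E$. For $p=2$ it is called *strongly convex*.

*Lemma 2.3:* The following functions are profiles of $E$ at $y^*\in E$.

(i) $\psi\equiv h$, if $B(y^*,h)\subset E$. In particular, $\psi\equiv0$ is always a profile.

(ii) $\psi(s)=2\chi s^p$, if $E$ is uniformly convex of order $p$ with constant $\chi$.

(iii) $\psi(s)=s^2/(2r)$, if $E$ is a ball of radius $r$.

*Proof:* Let $y\notin E$, $z=P_Ey$, $e=(y-z)/\|y-z\|$ and $s=\|z-y^*\|$. Then $\langle e,z-x\rangle\ge0$ for all $x\in E$. Take $x=y^*+he$ for (i), and $x=\frac{z+y^*}2+\chi s^pe$ for (ii). In (iii), put the centre at the origin. Then $e=z/r$ and $2r\langle e,z-y^*\rangle=s^2+r^2-\|y^*\|^2\ge s^2$. ∎

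*Assumption 1:*

- (a) $E\subset\mathbf R^n$ is nonempty, closed and convex.
- (b) $T$ is continuous, and $\langle T(x)-T(y),x-y\rangle\ge0$ for all $x,y\in\mathbf R^n$.
- (c) $S\ne\emptyset$.

Fix $\zeta>0$ and define

$$F(y)=T(y)+\zeta^{-1}(y-P_Ey).$$

One evaluation of $F$ costs one evaluation of $T$ and one projection.

*Lemma 2.4:* Under Assumption 1, $F$ is continuous and monotone, and its zero set is $S$. If $\psi$ is a profile at $y^*\in S$ and $z=P_Ey$, then

$$\zeta\langle F(y),y-y^*\rangle\ge\|y-z\|\big(\|y-z\|+\psi(\|z-y^*\|)\big). \tag{3}$$

If $T$ is $L$-Lipschitz, then $F$ is $M$-Lipschitz with $M=L+1/\zeta$, and

$$\|T(z)\|\le\|F(y)\|+M\|y-z\|. \tag{4}$$

*Proof:* Continuity, monotonicity and the Lipschitz bound are inherited from the two summands. Since $\langle T(y),y-y^*\rangle\ge0$, the left side of (3) is at least $\|y-z\|^2+\langle y-z,z-y^*\rangle$. This gives (3).

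If $F(y)=0$, then (3) with $\psi\equiv0$ gives $y\in E$, and hence $T(y)=0$. Conversely, $F$ vanishes on $S$. Finally, (4) holds because $T(z)=F(z)$. ∎

*Algorithm 2.5 (Accelerated Inertial Projection Method):*

**(S.0)** Choose $\varepsilon\ge0$, $\zeta>0$, $\sigma>0$, $\rho\in(0,1)$ and $y_0\in E$. Set $\tau_0=\zeta$ and $k=0$.

**(S.1)** Compute $z_k=P_Ey_k$. If $\|T(z_k)\|\le\varepsilon$, return $z_k$.

**(S.2)** *(Inertial phase.)* Set $x_0=v_0=y_k$. For $j=0,1,\dots$, compute

$$w_j=v_j-\tfrac{j}{j+1}\tau_kF(x_j),\qquad x_{j+1}=v_j-\tau_kF(w_j),$$

$$v_{j+1}=x_{j+1}+\tfrac{j}{j+2}(x_{j+1}-x_j)+\tfrac{j+1}{j+2}(v_j-x_{j+1}), \tag{5}$$

and test whether

$$\tau_k\|F(w_j)-F(x_j)\|\le\|w_j-x_j\|,\qquad \tau_k\|F(x_{j+1})-F(w_j)\|\le\|x_{j+1}-w_j\|. \tag{6}$$

If either inequality fails, go to (S.3). If both hold and $\|F(x_{j+1})\|\le\frac12\|F(y_k)\|$, set $y_{k+1}=x_{j+1}$ and go to (S.4). Otherwise continue with the next $j$.

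**(S.3)** *(Hyperplane step.)* Let $d_k=-F(y_k)$. Let $\alpha_k=\zeta\rho^i$, where $i\ge0$ is the smallest integer with

$$-\langle F(y_k+\alpha_kd_k),d_k\rangle\ge\sigma\alpha_k\|d_k\|^2. \tag{7}$$

Set $\hat x_k=y_k+\alpha_kd_k$ and

$$y_{k+1}=y_k-\frac{\langle F(\hat x_k),y_k-\hat x_k\rangle}{\|F(\hat x_k)\|^2}F(\hat x_k).$$

**(S.4)** Set $\tau_{k+1}=\tau_k/\max\{1,\,2\|F(y_{k+1})\|/\|F(y_k)\|\}$. Increase $k$ by one and go to (S.1).

*Remark 2.6:* Step (5) is an inertial step with coefficient $j/(j+2)$, plus a correction. Induction on $j$ gives its anchored form

$$(j+1)v_j=jx_j+y_k. \tag{8}$$

If the algorithm does not stop in (S.1), then $F(y_k)\neq0$ by Lemma 2.4. By (S.4), the numbers $\omega_k:=\tau_k\|F(y_k)\|$ satisfy

$$\omega_{k+1}\le\omega_k/2 . \tag{9}$$

## III. CONVERGENCE RESULT

Assumption 1 holds throughout this section. The first estimate in the next lemma is that of [11]. We include its proof because we use only the tests (6), and not a Lipschitz constant.

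*Lemma 3.1:* Let $y^*\in S$ and $J\ge1$. Suppose that in iteration $k$ the tests (6) hold for $j=0,\dots,J-1$. Then

$$\tau_k\|F(x_J)\|\le\frac{2\|y_k-y^*\|}{J},\qquad \|x_J-y^*\|^2\le\|y_k-y^*\|^2+2\omega_k^2. \tag{10}$$

Consequently, (S.2) ends after at most $\lceil4\|y_k-y^*\|/\omega_k\rceil$ steps.

*Proof:* Write $a=y_k$, $g_j=\tau_kF(x_j)$, $f_j=\tau_kF(w_j)$ and

$$\Phi_j=j^2\|g_j\|^2-2j\langle g_j,a-x_j\rangle .$$

By (8),

$$(j+1)(x_{j+1}-x_j)=a-x_j-(j+1)f_j,\qquad j(x_{j+1}-x_j)=a-x_{j+1}-(j+1)f_j .$$

Insert these identities in $j(j+1)\langle g_{j+1}-g_j,x_{j+1}-x_j\rangle\ge0$. This gives

$$(j+1)\langle g_{j+1},a-x_{j+1}\rangle-j\langle g_j,a-x_j\rangle\ge(j+1)^2\langle g_{j+1},f_j\rangle-j(j+1)\langle g_j,f_j\rangle .$$

Since $(j+1)(w_j-x_{j+1})=(j+1)f_j-jg_j$, the second test in (6) yields

$$\Phi_{j+1}-\Phi_j\le(j+1)^2\|g_{j+1}-f_j\|^2-\|(j+1)f_j-jg_j\|^2\le0 .$$

Thus $\Phi_j\le\Phi_0=0$ for $j\le J$. As $\langle g_J,x_J-y^*\rangle\ge0$, we obtain $J\|g_J\|^2\le2\langle g_J,a-y^*\rangle$. This proves the first estimate, and the bound on the number of steps follows from it.

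For the second estimate, let $A_j=\|a-x_j\|$ and $B_j=\|g_j\|$. From $\langle f_j,w_j-y^*\rangle\ge0$ and from (8), respectively,

$$\|x_{j+1}-y^*\|^2\le\|v_j-y^*\|^2+\|x_{j+1}-w_j\|^2-\frac{j^2B_j^2}{(j+1)^2},$$

$$\|v_j-y^*\|^2=\frac{j\|x_j-y^*\|^2+\|a-y^*\|^2}{j+1}-\frac{jA_j^2}{(j+1)^2}.$$

Moreover,

$$(j+1)^2\|w_j-x_j\|^2=\|a-x_j-jg_j\|^2=A_j^2+\Phi_j\le A_j^2 .$$

The first test in (6) therefore gives

$$(j+1)\|x_{j+1}-w_j\|\le(j+1)\|f_j-g_j\|+B_j\le A_j+B_j .$$

Hence $D_j=j(\|x_j-y^*\|^2-\|a-y^*\|^2)$ satisfies

$$D_{j+1}-D_j\le\frac{(A_j+B_j)^2-jA_j^2-j^2B_j^2}{j+1}\qquad(0\le j<J).$$

For $j=0$ the right side is $\omega_k^2$. For $j=1$ it is $A_1B_1\le2\omega_k^2$, because $A_1=\omega_k$ and $\Phi_1\le0$ implies $B_1\le2A_1$. For $j\ge2$ it is nonpositive. So $D_1\le\omega_k^2$, and $D_J\le3\omega_k^2$ for $J\ge2$. Dividing by $J$ completes the proof. ∎

The next lemma is the usual hyperplane estimate of [2].

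*Lemma 3.2:* Step (S.3) is well defined. When it is used, we have for every $y^*\in S$

$$\|y_{k+1}-y^*\|^2\le\|y_k-y^*\|^2-\|y_{k+1}-y_k\|^2, \tag{11}$$

$$\frac{\sigma\alpha_k^2\|d_k\|^2}{\|F(\hat x_k)\|}\le\|y_{k+1}-y_k\|\le\zeta\|F(y_k)\|. \tag{12}$$

*Proof:* As $i\to\infty$, the left side of (7) tends to $\|d_k\|^2>0$ and the right side tends to zero. So the search ends, and

$$\langle F(\hat x_k),y_k-\hat x_k\rangle\ge\sigma\alpha_k^2\|d_k\|^2>0 .$$

Thus $F(\hat x_k)\ne0$, the left inequality in (12) holds, and $y_{k+1}$ is the projection of $y_k$ onto $\{y:\langle F(\hat x_k),y-\hat x_k\rangle\le0\}$. This half-space contains $y^*$ by monotonicity, which gives (11). It also contains $\hat x_k$, which gives the right inequality in (12). ∎

*Theorem 3.3:* Let Assumption 1 hold and let $\varepsilon=0$. Then either Algorithm 2.5 returns a point of $S$, or $\{y_k\}$ and $\{z_k\}$ converge to the same point of $S$.

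*Proof:* Suppose that the algorithm does not stop. By (10) and (11),

$$\|y_{k+1}-y^*\|^2\le\|y_k-y^*\|^2+2\omega_k^2\qquad(y^*\in S), \tag{13}$$

and $\sum_k\omega_k^2\le\frac43\omega_0^2$ by (9). Hence $\{y_k\}$ is bounded, and $\|y_k-y^*\|$ converges for every $y^*\in S$.

We show that some cluster point $\bar y$ is a zero of $F$. Let $\mathcal K$ be the set of iterations that use (S.3). If $\mathcal K$ is finite, then $\|F(y_k)\|$ is eventually at least halved in every iteration, and any cluster point will do.

Suppose that $\mathcal K$ is infinite. By (11), $\|y_{k+1}-y_k\|\to0$ along $\mathcal K$. The vectors $d_k$, $\hat x_k$ and $F(\hat x_k)$ are bounded by continuity, so (12) gives $\alpha_k\|d_k\|\to0$ along $\mathcal K$. Take a subsequence of $\mathcal K$ along which $y_k\to\bar y$. If $F(\bar y)\ne0$, then $\alpha_k\to0$ along it. For large $k$ the step $\alpha_k/\rho$ was therefore rejected:

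$$-\langle F(y_k+\rho^{-1}\alpha_kd_k),d_k\rangle<\sigma\rho^{-1}\alpha_k\|d_k\|^2 .$$

Passing to the limit gives $\|F(\bar y)\|^2\le0$, a contradiction.

So $\bar y\in S$ by Lemma 2.4. The sequence $\|y_k-\bar y\|$ converges and has a subsequence tending to zero. Thus $y_k\to\bar y$ and $z_k\to P_E\bar y=\bar y$. ∎

We now come to the main estimate.

*Theorem 3.4:* Let Assumption 1 hold and let $T$ be $L$-Lipschitz. Let $y^*\in S$ satisfy $\|y_0-y^*\|\le R$, and let $\psi$ be any profile of $E$ at $y^*$. For $\varepsilon>0$ put $\delta=\varepsilon/L$. Then Algorithm 2.5 returns an $\varepsilon$-solution after at most

$$C\left(1+\frac R\delta+\frac1\delta\int_0^R\frac{s\,ds}{\delta+\psi(s)}\right) \tag{14}$$

evaluations of $T$ and projections onto $E$. The constant $C$ depends only on $\zeta L$, $\zeta\sigma$ and $\rho$. In particular, it is absolute if $\zeta=1/L$ and $\zeta\sigma=\rho=1/2$.

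*Proof:* Below, $c$, $C$ and $C_0$ are positive constants that depend only on $\zeta L$, $\zeta\sigma$ and $\rho$. Put $\ell_k=\|y_k-y^*\|$. Call iteration $k$ *active* if it does not stop in (S.1). For active $k$, both $\ell_k$ and $\omega_k$ are positive.

*Step 1: the cost of one iteration.* The parameter $\tau_k$ decreases only after (S.3), and (S.3) is reached only if $\tau_k>1/M$. In that case (12) gives $\|F(y_{k+1})\|\le(1+\zeta M)\|F(y_k)\|$. Since $\tau_0=\zeta\ge1/M$, it follows that

$$\zeta\ge\tau_k\ge\frac1{2M(1+\zeta M)}\ge c\zeta . \tag{15}$$

In particular $\omega_k\le\zeta M\ell_k$. By (9) and (13), $\ell_k\le C_0R$ for some $C_0\ge1$.

Condition (7) holds as soon as $\alpha_k\le1/(M+\sigma)$, so (S.3) costs at most $C$ evaluations. By Lemma 3.1, and because $\ell_k/\omega_k\ge1/(\zeta M)$, an active iteration costs at most $C\ell_k/\omega_k$ evaluations and projections.

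*Step 2: a lower bound for $\omega_k$.* We claim that every active $k$ satisfies at least one of

$$\text{(A)}\quad\omega_k\ge c\delta,\qquad\qquad\text{(B)}\quad\omega_k\ell_k\ge c\delta\big(\delta+\psi(\ell_k/2)\big).$$

If $\|F(y_k)\|>\varepsilon/2$, then (A) follows from (15). Otherwise (4) gives $r_k:=\|y_k-z_k\|>\varepsilon/(2M)\ge c\delta$. By (3) and (15),

$$\omega_k\ell_k\ge c\,r_k\big(r_k+\psi(\|z_k-y^*\|)\big).$$

If $r_k\ge\ell_k/2$, this implies (A). If $r_k<\ell_k/2$, then $\|z_k-y^*\|\ge\ell_k/2$, and it implies (B).

*Step 3: summation.* By (9), for every $t>0$,

$$\sum_{k:\ \omega_k\ge t}\frac1{\omega_k}\le\frac2t. \tag{16}$$

So the iterations satisfying (A) cost at most $CR/\delta$ in total.

For $i\ge0$ let $b_i=2^{-i}C_0R$. Consider the iterations that satisfy (B) and $b_i/2<\ell_k\le b_i$. They have $\omega_k\ge c\delta(\delta+\psi(b_i/4))/b_i$. By (16) and the monotonicity of $\psi$, their total cost is at most

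$$\frac{Cb_i^2}{\delta(\delta+\psi(b_i/4))}\le\frac{C'}\delta\int_{b_i/8}^{b_i/4}\frac{s\,ds}{\delta+\psi(s)},\qquad C'=\tfrac{128}{3}C .$$

These intervals of integration do not overlap and lie in $[0,C_0R]$. Since $\psi(C_0s)\ge\psi(s)$, the integral over $[0,C_0R]$ is at most $C_0^2$ times the integral over $[0,R]$.

The total cost of the active iterations is therefore bounded as in (14). In particular there are finitely many of them, so the algorithm stops. ∎

*Corollary 3.5:* In the setting of Theorem 3.4, let $\delta\le R$. The cost of Algorithm 2.5 is

(i) $O\Big(\dfrac R\delta+\dfrac{R^2}{\delta(\delta+h)}\Big)$ if $B(y^*,h)\subset E$, where $h\ge0$;

(ii) $O\Big(\dfrac R\delta+\dfrac1{\chi\delta}\log\Big(1+\dfrac{\chi R^2}\delta\Big)\Big)$ if $E$ is strongly convex with constant $\chi$;

(iii) $O\Big(\dfrac R\delta+\chi^{-2/p}\delta^{-2+2/p}\Big)$ if $E$ is uniformly convex of order $p>2$ with constant $\chi$.

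In (iii) the implied constant also depends on $p$.

*Proof:* Insert the profiles of Lemma 2.3 in (14). The integral equals $R^2/(2(\delta+h))$ in (i), and $(4\chi)^{-1}\log(1+2\chi R^2/\delta)$ in (ii). In (iii) it is at most $\delta^{-1}(\delta/(2\chi))^{2/p}\int_0^\infty s(1+s^p)^{-1}ds$. ∎

*Remark 3.6:* The algorithm does not use $R$ or $\psi$. Any fixed $\zeta$ gives the same orders in $\varepsilon$, so $L$ need not be known either. For a ball with known centre, the order $\varepsilon^{-1}\log(1/\varepsilon)$ can also be reached by classical Tikhonov regularization about the centre. Algorithm 2.5 needs only the projection onto $E$.

## IV. WORST-CASE EXAMPLES

We first show that iteration (2) benefits neither from curvature nor from an interior solution.

*Proposition 4.1:* Let $E$ be the unit disc in $\mathbf R^2$, let $0<\varepsilon\le1/(16\zeta)$, and let $T(s,t)=4\varepsilon(-t,s)$. Run (2) from a unit vector $y_{-1}=y_0$, with any $\theta_k\in[0,\bar\theta]$, where $\bar\theta<1$. Then $\|T\|>\varepsilon$ at $v_k$, $x_k$ and $y_{k+1}$ whenever

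$$k+1<\frac{1-\bar\theta}{384\,\zeta^2\varepsilon^2}.$$

*Proof:* We have $\|v_k\|\le3$ and $\|x_k-v_k\|\le8\zeta\varepsilon\|v_k\|\le\|v_k\|/2$. The point inside the brackets in (2) is the orthogonal projection of $v_k$ onto the line $\mathbf Rx_k$. Its norm is therefore at least

$$\|v_k\|\sqrt{1-64\zeta^2\varepsilon^2}\ge\|v_k\|-192\zeta^2\varepsilon^2 .$$

Put $D_k=(\|y_{k-1}\|-\|y_k\|)_+$. The triangle inequality gives $\|v_k\|\ge\|y_k\|-\bar\theta D_k$. Since $\|P_Ey\|=\min\{1,\|y\|\}$, we obtain

$$D_{k+1}\le\bar\theta D_k+192\zeta^2\varepsilon^2,\qquad D_0=0 .$$

Hence $\|y_{k+1}\|\ge1-192(k+1)\zeta^2\varepsilon^2/(1-\bar\theta)>1/2$ in the stated range. Then $\|v_k\|\ge\|y_{k+1}\|>1/2$ and $\|x_k\|>1/4$. The claim follows from $\|T(y)\|=4\varepsilon\|y\|$. ∎

We turn to arbitrary methods. An *$N$-evaluation method* evaluates $T$ at $N$ adaptively chosen points of $\mathbf R^n$ and then returns a point. It may be randomized. It knows $E$ and all problem parameters, and its other computations are free.

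Write $y=(u,t)\in\mathbf R^{n-1}\times\mathbf R$. The next theorem applies when a piece of the boundary of $E$ lies within distance $h$ of a graph whose curvature is at most $\kappa$.

*Theorem 4.2:* Let $L,\varepsilon,b>0$ and $h,\kappa\ge0$. Put

$$\delta=\frac\varepsilon L,\qquad\eta=8\delta+h,\qquad X=3+\frac{\kappa b^2}\eta,\qquad\mu=\frac{192\,\delta\eta X}{b^2}.$$

Suppose that $\mu\le1/2$, and that $n$ is sufficiently large in terms of $\delta,b,h,\kappa$. Let $G:\mathbf R^{n-1}\to\mathbf R$ have a $\kappa$-Lipschitz gradient with $\|\nabla G\|\le1$, and assume that

$$E\subset\{(u,t):t+G(u)\le0\},\qquad (u,-G(u)-h)\in E\quad\text{whenever }\|u\|\le b. \tag{17}$$

Then, for every $N$-evaluation method with $N<(\log X)/(4\mu)$, there is a monotone $L$-Lipschitz operator $T$ such that

- $T$ has a zero $(u^*,-G(u^*)-h)\in E$ with $\|u^*\|\le b$;
- with probability at least $3/4$, the method does not return an $\varepsilon$-solution.

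*Proof:* We hide $u^*$ in a $\mu$-strongly monotone equation. We then add a term normal to the graph, which keeps the residual above $\varepsilon$ on $E$ until $u^*$ has been located accurately.

*Step 1: the hidden equation.* Let $q=1-\mu$. For an integer $m>N$ and a threshold $\vartheta>0$, define

$$a_1=b\sqrt{1-q^2},\qquad\xi_i^*=(a_i-\vartheta)_+,\qquad a_{i+1}=q\xi_i^* .$$

Then $0\le a_i\le a_1q^{i-1}$, so $\sum_ia_i^2\le b^2$. Also $\xi_i^*\to a_1q^{i-1}$ as $\vartheta\to0$. We fix $m$ large and then $\vartheta$ small, so that

$$\sum_{i=N+1}^m(\xi_i^*)^2\ge\tfrac12b^2q^{2N}. \tag{18}$$

Let $e_1,\dots,e_m$ be orthonormal vectors in $\mathbf R^{n-1}$, and let $\pi$ be the projection onto $B(0,b)\subset\mathbf R^{n-1}$. Define

$$\xi_i(u)=(\langle e_i,\pi(u)\rangle-\vartheta)_+,\qquad \ell(u)=\Big(\sum_{i=1}^m(\xi_i(u)-\xi_i^*)^2\Big)^{1/2},$$

$$A(u)=u-a_1e_1-q\sum_{i=1}^{m-1}\xi_i(u)e_{i+1}.$$

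The map $u\mapsto(\xi_1(u),\dots,\xi_m(u))$ is nonexpansive. So $\ell$ is 1-Lipschitz, and $A$ is 2-Lipschitz and $\mu$-strongly monotone. At $u^*=\sum_{i\le m}a_ie_i$ we have $\|u^*\|\le b$, $A(u^*)=0$ and $\ell(u^*)=0$.

*Step 2: the operator.* Put $K=6\eta X/b^2$, so that $K\ge\kappa$ and $\mu=32\delta K$. Let $\operatorname{clip}$ denote the projection of $\mathbf R$ onto $[0,1]$. Define the following functions of $y=(u,t)$:

$$s=t+G(u)+h,\qquad W=K\ell(u)^2+\eta,\qquad\lambda=16\delta\operatorname{clip}\Big(1-\frac{s+\eta}W\Big).$$

Set

$$T_0(y)=(A(u),0)-\lambda\,(\nabla G(u),1),\qquad T=\tfrac L8T_0 .$$

At $(u^*,-G(u^*)-h)$ we have $s=0$ and $W=\eta$. Hence $\lambda=0$ and $T=0$ there.

All these functions are locally Lipschitz. We may therefore check monotonicity and the Lipschitz bound by differentiating along an arbitrary line traversed at unit speed. Primes denote these derivatives, which exist almost everywhere. We have $|s'|\le\sqrt2$ and $|W'|\le2K\ell\|u'\|$. Almost everywhere, either $\lambda'=0$ or

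$$\lambda'=\frac{16\delta}W(-s'+\beta W'),\qquad\text{where }\beta=\frac{s+\eta}W\in(0,1).$$

In both cases, completing the square gives

$$-\lambda's'\ge-\frac{4\delta(W')^2}W\ge-16\delta K\|u'\|^2 .$$

Since $\nabla s=(\nabla G(u),1)$ and $0\le\lambda\le16\delta$, it follows that

$$\langle T_0',y'\rangle\ge\mu\|u'\|^2-16\delta\kappa\|u'\|^2-\lambda's'\ge(\mu-32\delta K)\|u'\|^2=0 .$$

Thus $T$ is monotone.

Next, $W\ge\eta\ge8\delta$ and $W\ge2\ell\sqrt{K\eta}$. These give

$$|\lambda'|\le2\sqrt2+16\delta\sqrt{K/\eta}\le2\sqrt2+\sqrt\mu .$$

Therefore $\|T_0'\|\le2+\sqrt2\,|\lambda'|+16\delta\kappa\le2+5+\frac14<8$, and $T$ is $L$-Lipschitz.

*Step 3: the residual on $E$.* Let $y=(u,t)\in E$ satisfy $\xi_i(u)=0$ for all $i>N$. Since $\mu\le1/2$, we have $q^{2N}\ge\exp(-4\mu N)>1/X$. By (18),

$$K\ell(u)^2\ge3\eta Xq^{2N}>3\eta .$$

By (17), $s\le h\le\eta$. Hence $(s+\eta)/W<1/2$ and $\lambda>8\delta$. The last coordinate of $T_0(y)$ is $-\lambda$, so $\|T(y)\|>\varepsilon$.

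*Step 4: hiding the vectors $e_i$.* Choose the orthonormal frame $(e_1,\dots,e_m)$ uniformly at random, independently of the random seed of the method. Let $T^{(j)}$ be defined as $T$ is, but with $\xi_i(u)$ replaced by zero for all $i\ge j$, both in $A$ and in $\ell$. Then $T^{(j)}$ depends on the frame only through $e_1,\dots,e_j$.

Run the method and answer its $j$th query with $T^{(j)}$. Denote the queries by $(u_j,t_j)$ for $j\le N$, and the output by $(u_{N+1},t_{N+1})$. The point $u_j$ is determined by the seed and $e_1,\dots,e_{j-1}$. Given these, each $e_i$ with $i\ge j$ is uniform on the unit sphere of a subspace of dimension $n-j\ge n-m$. By Chebyshev's inequality,

$$\Pr\big(\langle e_i,\pi(u_j)\rangle>\vartheta\big)\le\frac{b^2}{\vartheta^2(n-m)}\qquad(i\ge j).$$

Take $n\ge m+4m^2b^2/\vartheta^2$. Then, with probability at least $3/4$, we have $\xi_i(u_j)=0$ for all $j\le N+1$ and all $i\ge j$. On this event every answer equals the true value of $T$, so the run coincides with the run on $T$. By Step 3, its output is not an $\varepsilon$-solution. Averaging over the frame gives one fixed frame for which the method fails with probability at least $3/4$. ∎

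Consider a family of sets, one in each dimension. We define its *complexity* as the least $N$ for which, in every dimension, some $N$-evaluation method returns an $\varepsilon$-solution with probability at least $1/2$. This is required for every monotone $L$-Lipschitz $T$ and every given $y_0\in E$ within distance $R$ of a solution $y^*$.

*Corollary 4.3:* Let $\delta=\varepsilon/L$ and let $\delta/R$ be sufficiently small.

(a) For Euclidean balls of radius $r\ge R$, the complexity is

$$\Theta\Big(\frac r\delta\log\Big(1+\frac{R^2}{r\delta}\Big)\Big).$$

For $r=R$ this is $\Theta\big(\frac{LR}\varepsilon\log\frac{LR}\varepsilon\big)$.

(b) For $p>2$, the sets $E_p=\{(u,t):\|u\|^p+|t|^p\le1\}$ are uniformly convex of order $p$. With $R=1$, their complexity is $\Theta(\delta^{-2+2/p})$.

(c) Let $0\le h\le R/2$. For the orthants $\mathbf R^n_+$, under the additional promise that $B(y^*,h)\subset\mathbf R^n_+$, the complexity is $\Theta\big(R^2/(\delta(\delta+h))\big)$.

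The implied constants and the threshold for $\delta/R$ are absolute in (a) and (c), and depend only on $p$ in (b). Algorithm 2.5, with $\zeta=1/L$ and $\zeta\sigma=\rho=1/2$, attains all three bounds.

*Proof:* In each lower bound we choose coordinates so that $y_0=0$.

(a) Put $Y=R^2/(r\delta)$. Theorem 3.4 and Lemma 2.3(iii) give the bound $O(R/\delta+(r/\delta)\log(1+Y))$. The second term dominates, since $\log(1+Y)\ge\log(1+R/r)\ge R/(2r)$.

For the lower bound, centre the ball at $(0,-r)$. Let $g(s)=r-\sqrt{r^2-s^2}$ on $[0,r/2]$, continue $g$ along its tangent line for $s>r/2$, and put $G(u)=g(\|u\|)$. Then $0\le g'\le1$, and both $g''(s)$ and $g'(s)/s$ lie in $[0,2/r]$. So $\nabla G$ is $(2/r)$-Lipschitz.

By convexity, (17) holds with $b=R/2$ and $h=0$. The zero given by Theorem 4.2 has norm at most $2b=R$. With $\kappa=2/r$ we have $X=3+Y/16$ and $\mu=6144\,\delta^2X/R^2$. This is at most $1/2$ when $\delta\le10^{-3}R$. The lower bound has order

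$$\frac{R^2}{\delta^2}\,\frac{\log X}X\asymp\frac{R^2}{\delta^2}\,\frac{\log(1+Y)}Y=\frac r\delta\log(1+Y).$$

(b) In a Euclidean space and for $p\ge2$, Clarkson's inequality reads

$$\Big\|\frac{x+x'}2\Big\|^p+\Big\|\frac{x-x'}2\Big\|^p\le\frac{\|x\|^p+\|x'\|^p}2 .$$

Applying it to the two components shows that it also holds for the norm $|(u,t)|_p=(\|u\|^p+|t|^p)^{1/p}$. This norm satisfies $|x|_p\le\|x\|\le\sqrt2\,|x|_p$. Hence, for $x,x'\in E_p$,

$$\Big|\frac{x+x'}2\Big|_p\le1-\chi\|x-x'\|^p,\qquad\chi=8^{-p/2}/p .$$

So $E_p$ is uniformly convex of order $p$, and Corollary 3.5(iii) gives the upper bound.

For the lower bound, translate $E_p$ by $(0,-1)$. Take $G=0$, $\kappa=0$, $h=\delta$ and $b=\delta^{1/p}$. Condition (17) holds because $b^p+(1-h)^p\le1$. The zero has norm at most $b+h\le1$, and $\mu=5184\,\delta^{2-2/p}$.

(c) The upper bound is Corollary 3.5(i), in which the second term dominates. For the lower bound, put the origin at $(R,\dots,R,0)$ and reverse the last coordinate. Take $G=0$, $\kappa=0$ and $b=R/2$. Then (17) holds. The zero lies within distance $b+h\le R$ of $y_0$, and all its original coordinates are at least $h$. Finally, $\mu=2304\,\delta(8\delta+h)/R^2$. ∎

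## V. CONCLUSION

We gave an inertial derivative-free projection method that converges for every solvable, continuous, monotone equation with convex constraints. It needs neither the Lipschitz assumption nor the summability assumption of [1]. For Lipschitz operators its cost is bounded by (14). This is of smaller order than $\varepsilon^{-2}$ when the set is uniformly convex of some order $p$, or when some solution is interior. In high dimension the bound is optimal up to constants for Euclidean balls, the sets $E_p$ and orthants. We have not shown that it is optimal for every profile. The analysis uses monotonicity on all of $\mathbf R^n$, and it does not cover the pseudo-monotone operators treated in [4].
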